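# Controlling Kuramoto Oscillators by the Interaction Strength: from Approximate Controllability of the Liouville Equation to the Cost of Leaving Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\ge2$ identical noisy Kuramoto oscillators whose only control is an open-loop interaction strength, depending on time and phase and subject to no a priori bound. We prove that the Liouville equation is approximately controllable, in any time, to every symmetric probability density. For i.i.d. initial phases with an $L^2$ density, we then study the least energy needed to bring the first marginal within a fixed distance of a target that free diffusion misses. If the initial order parameter is nonzero, this energy stays bounded as $N\to\infty$. If it vanishes, the control has no effect on the mean-field equation, and the energy is asymptotic to $c(\log N)^2$. The constant $c$ is given by a maximal Lyapunov exponent and does not depend on the target. For the uniform initial density, horizon $T$ and phase shift $\alpha$, it equals $4\pi/((2+\cos2\alpha)T)$.

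## 1 Introduction

Populations of weakly coupled oscillators can fall into a common rhythm. The standard model of this effect is due to Kuramoto [14]; see [1] for its applications. Whether synchronization occurs depends on the strength of the coupling, which makes this strength a natural control.

Sinigaglia, Braghin and Berman [15] proposed the controlled system
$$
d\theta_i=\big(u_1(t,\theta_i)+u_2(t,\theta_i)\,w[\mu^N_t](\theta_i)\big)\,dt+\sqrt{2D}\,dW_i,\qquad i=1,\dots,N, \tag{1.1}
$$
on $S^1=\mathbb R/2\pi\mathbb Z$, where

- $\mu_t^N=\frac1N\sum_j\delta_{\theta_j(t)}$ is the empirical measure,
- $w[\mu](\theta)=\int\sin(y-\theta-\alpha)\,\mu(dy)$, with a phase shift $\alpha\in\mathbb R$,
- $D>0$, and the $W_i$ are independent Brownian motions,
- $u_1$ controls the angular velocity and $u_2$ the interaction strength.

We call $u_2$ the *gain*. Controls are deterministic bounded Borel functions, and the initial phases are i.i.d. with density $q_0\in L^2(S^1)$. The joint density $q^N$ solves the Liouville equation
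$$
\partial_tq^N-D\Delta q^N+\sum_{i=1}^N\partial_{\theta_i}\Big(q^N\Big(u_1(t,\theta_i)+\frac{u_2(t,\theta_i)}N\sum_{j=1}^N\sin(\theta_j-\theta_i-\alpha)\Big)\Big)=0. \tag{1.2}
$$
We denote its first marginal by $q^{N;1}$. The mean-field equation is
$$
\partial_tq-D\partial_\theta^2q+\partial_\theta\big(q(u_1+u_2w[q])\big)=0. \tag{1.3}
$$

Chen, Wang and Zhidkova [8] minimize an $L^2$ tracking cost for $q^{N;1}$ plus the $L^2$ energy of the controls, over a fixed ball of controls. They prove that weak accumulation points of the minimizers are optimal for (1.3). Jung and Kim [12] extend this to spheres.

The gain has an evident weakness, and its controllability is left open in [15]. In terms of the order parameter $Z[\mu]=\int e^{i\theta}d\mu$, we have $w[\mu](\theta)=\operatorname{Im}(Z[\mu]e^{-i(\theta+\alpha)})$. For a signed measure $m$, define a real-linear map of $\mathbb C\cong\mathbb R^2$ by
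$$
A[m]Z=\tfrac12\big(e^{-i\alpha}\langle m,1\rangle Z-e^{i\alpha}\langle m,e^{2i\theta}\rangle\bar Z\big).
$$
If $u_1=0$, then (1.3) gives $\dot Z=(A[u_2q]-D)Z$. So when $Z[q_0]=0$, every gain produces the same solution, the heat flow
$$
\rho_t=P_tq_0,\qquad P_t=e^{tD\Delta}.
$$
We ask what the gain can achieve in the Liouville equation, and at what cost. The first answer is that the only obstruction is permutation symmetry.

**Theorem 1.1.** *Let $N\ge2$ and $T,\varepsilon>0$, and let $z^N\in L^2((S^1)^N)$ be a symmetric probability density. There are controls, piecewise constant in $t$ and smooth in $\theta$, with $\|q^N(T)-z^N\|_{L^2}\le\varepsilon$. They can be chosen in either of the following forms:*

*(a) $u_1=0$;*

*(b) $u_1=a_0(t)+a_1(t)(\sin\theta+\sin2\theta)$ and $u_2=a_2(t)$.*

For example, without observing the oscillators one can place them, with high probability, near the vertices of a regular $N$-gon. With $u_2=0$, only product laws are reachable.

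To measure the cost, let $z\in L^2(S^1)$ be a probability density, write $\|u\|$ for the norm of $L^2((0,T)\times S^1)$, and set
$$
\mathcal E_N=\inf\big\{\|u\|^2:\ u_1=0,\ u_2=u,\ \|q^{N;1}(T)-z\|_{L^2}\le\varepsilon\big\}.
$$
We call a gain *successful* if it satisfies this constraint. For a smooth positive density $\rho$, define
$$
\lambda(\rho)=\lim_{L\to\infty}\frac1L\log\sup\big\{|\Psi(L)|:\ \dot\Psi=A[U_s\rho]\Psi,\ \Psi(0)=I,\ \|U_s\|_{L^2(S^1)}\le1\big\}. \tag{1.4}
$$
This is the maximal Lyapunov exponent of a planar linear inclusion [17]. By submultiplicativity, the limit exists and equals the infimum over $L$. Our main result is the following.

**Theorem 1.2.** *Fix $T>0$, probability densities $q_0,z\in L^2(S^1)$, and $0<\varepsilon<\|\rho_T-z\|_{L^2}$.*

*(i) If $Z[q_0]\ne0$, a single gain is successful for all large $N$. It also steers (1.3) to within $\varepsilon$ of $z$.*

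*(ii) If $Z[q_0]=0$, then $\Lambda=\int_0^T\lambda(\rho_t)^2\,dt$ is positive and finite, and*
$$
\lim_{N\to\infty}\frac{\mathcal E_N}{(\log N)^2}=\frac1{4\Lambda}.
$$

*(iii) If $q_0=1/2\pi$, this limit equals $\dfrac{4\pi}{(2+\cos2\alpha)T}$. Moreover, for any successful gains $u^N$ with $\|u^N\|^2\sim\mathcal E_N$ there are measurable phases $\psi_N(t)$ such that*
$$
\Big\|\frac{u^N}{\log N}-\frac{4\sin(\theta-\psi_N(t))\sin(\theta-\psi_N(t)+\alpha)}{(2+\cos2\alpha)T}\Big\|\longrightarrow0 .
$$

The paper is arranged as follows. In **Section 2** we show that fast open-loop controls reproduce feedback laws depending on the empirical measure, and we prove Theorem 1.1. In **Section 3** we show that a gain independent of $N$ can imitate a velocity control as long as the order parameter does not vanish. In **Section 4** we estimate the energy needed to amplify the order parameter from its fluctuation size $N^{-1/2}$ to size one. The lower bound must cover concentrated gains, which are controlled only in $L^2$. **Section 5** proves Theorem 1.2. Standard tools are stated in the appendix.

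Controllability of Fokker–Planck equations by an arbitrary drift is known [5, 9]. Here the equation has $N$ space variables and the control has one. Biccari and Zuazua [6] compute optimal scalar gains for finite Kuramoto systems. The closest result to Theorem 1.1 is that of Agrachev and Letrouit [3], who steer finitely many deterministic configurations by *generic* interactions. See also [10] for interpolation of measures by attention dynamics, and [11] for local control of finitely many observables. The bracket of nonlocal fields used below, with commutator formulas uniform in $N$, is developed by Boulard, Hayat, Piccoli and Trélat [7]. Enlarging the set of control directions by fast controls follows Agrachev and Sarychev [4], and logarithmic escape from an unstable state under small noise is classical [13]. To our knowledge, neither the reachable laws of (1.2) nor the asymptotics of $\mathcal E_N$ have been determined before.

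## 2 Controllability of the Liouville Equation

Let $\mathcal P$ be the compact space of probability measures on $S^1$, with the 1-Wasserstein distance $\mathcal W$. Let $\mathcal A$ be the algebra of functions $F(\mu,\theta)$ generated by $a(\theta)$ and $\langle\mu,h\rangle$, where $a,h\in C^\infty(S^1)$. Note that $w\in\mathcal A$.

We lift the phases to $\mathbb R$. Each $F\in\mathcal A$ defines a vector field on $\mathbb R^N$ by
$$
F^N(x)_i=F(\mu_x,x_i),\qquad \mu_x=\frac1N\sum_j\delta_{x_j}.
$$
In the maximum norm, $F^N$ and its derivatives of each order are bounded uniformly in $N$. The Lie bracket of $F^N$ and $G^N$ is $[F,G]^N$, where
$$
[F,G]=FG'-GF'+\partial_\mu G[F]-\partial_\mu F[G]\in\mathcal A .
$$
Here the prime denotes $\partial_\theta$, and $G\mapsto\partial_\mu G[F]$ is the derivation that annihilates $a(\theta)$ and sends $\langle\mu,h\rangle$ to $\langle\mu,h'F(\mu,\cdot)\rangle$. In particular, $\|\partial_\mu G[F]\|_\infty\le C_G\|F\|_\infty$.

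Let $\mathcal G\subset\mathcal A$ be a linear subspace. A *word* is a finite composition of flows of elements of $\mathcal G$. Let $\mathcal L(\mathcal G)$ be the set of $F\in\mathcal A$ such that, for each $t\in\mathbb R$, the flow $e^{tF^N}$ is a limit of words, uniformly in $x$ and $N$.

The set $\mathcal L(\mathcal G)$ is a Lie algebra. This follows from the product formulas for the flows of a sum and of a bracket, whose errors depend only on bounds for derivatives (compare [7]). By Grönwall's inequality, applied with the Lipschitz constant of the limit field, $\mathcal L(\mathcal G)$ is also closed in $\mathcal A$ under uniform convergence.

The two forms of control in Theorem 1.1 correspond to
$$
\mathcal G_a=\{uw:\ u\in C^\infty(S^1)\},\qquad\mathcal G_b=\operatorname{span}\{1,\ \sin\theta+\sin2\theta,\ w\}.
$$

**Proposition 2.1.** *We have $aw^n\in\mathcal L(\mathcal G_a)$ for all $a\in C^\infty(S^1)$ and $n\ge1$. Moreover, $\mathcal L(\mathcal G_b)=\mathcal A$.*

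*Proof.* For fixed $a,F,G$, we have, uniformly as $k\to\infty$,
$$
[aF\cos k\theta,\ G\sin k\theta]=k\,aFG+O(1), \tag{2.1}
$$
because only the derivatives of $\cos k\theta$ and $\sin k\theta$ produce a factor $k$. Taking $F=w^n$ and $G=w$ proves the first claim by induction.

Now let $\mathcal L=\mathcal L(\mathcal G_b)$. Since $[1,a]=a'$, it contains the sines and cosines of $\theta$ and $2\theta$. The identity $[e^{i\theta},e^{in\theta}]=i(n-1)e^{i(n+1)\theta}$ then gives all trigonometric polynomials. Hence $C^\infty(S^1)\subset\mathcal L$.

For $G\in\mathcal L$, write
$$
[\cos k\theta,G]=kG\sin k\theta+R,\qquad R=G'\cos k\theta+\partial_\mu G[\cos k\theta].
$$
We have $R=O(1)$, $R'=O(k)$ and $\partial_\mu R[a\cos k\theta]=O(k)$. By (2.1),
$$
\big[a\cos k\theta,[\cos k\theta,G]\big]=k^2aG+O(k).
$$
So $aG\in\mathcal L$. Using (2.1) once more, we see that $\mathcal L$ is closed under products. By the Stone–Weierstrass theorem, it remains to show that $\mathcal L$ separates the points of $\mathcal P\times S^1$.

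If $F=\int K(\theta,y)\,\mu(dy)$ belongs to $\mathcal L$ and $h\in C^\infty(S^1)$, then $\mathcal L$ also contains
$$
[h,F]-h[1,F]+h'F=\int\big(h(y)-h(\theta)\big)\,\partial_yK(\theta,y)\,\mu(dy).
$$
Apply this twice, starting from $F=w$. Suppose that $(\mu,\theta)$ and $(\tilde\mu,\theta)$ are not separated, and put $\nu=\mu-\tilde\mu$ and $s(y)=\sin(y-\theta-\alpha)$. For every $h$ with $h(\theta)=0$ we obtain
$$
\langle\nu,hs'\rangle=0,\qquad\langle\nu,hh's'+h^2s''\rangle=0 .
$$
The first identity shows that, away from $\theta$, the measure $\nu$ is carried by the two zeros of $s'$. There $s''=\pm1$, so the second identity shows that $\nu$ is carried by $\{\theta\}$. Its total mass is zero, so $\nu=0$. Points with different $\theta$ are separated by $C^\infty(S^1)$. ∎

We next restore the noise. Put $|x|_N=\frac1N\sum_i|x_i|$. Each $F^N$ is Lipschitz in this norm as well, uniformly in $N$.

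**Lemma 2.2.** *Let $F_t\in\mathcal L(\mathcal G)$ be piecewise constant on $[0,\tau]$, and let $\eta>0$. There is a piecewise constant $G_t\in\mathcal G$ such that, for every $N$ and every common initial point, the solutions of*
$$
dX=F_t^N(X)\,dt+\sqrt{2D}\,dW,\qquad dY=G_t^N(Y)\,dt+\sqrt{2D}\,dW
$$
*satisfy $\mathbb E|X_\tau-Y_\tau|_N\le\eta$.*

*Proof.* Consider a time step $[0,h]$ on which $F_t=F$, with starting point $x$. Choose a word $\Phi$ within $h^2$ of $e^{hF^N}$. Let $G_t$ run through this word in time $\delta<h$, and set $G_t=0$ on $[\delta,h]$.

The time integral of the Lipschitz constant of $G_t^N$ does not depend on $\delta$. Therefore
$$
\mathbb E\big|Y_h-\Phi(x)-\sqrt{2D}\,W_h\big|_N\le C_\Phi\sqrt\delta .
$$
For small $\delta$, both $X_h$ and $Y_h$ are thus within $Ch^{3/2}$, in expectation, of $x+hF^N(x)+\sqrt{2D}\,W_h$. Here $C$ depends only on $F$ and $D$.

On a grid containing the jump times of $F_t$, the errors satisfy $e_{n+1}\le e^{Ch}e_n+Ch^{3/2}$, by the Lipschitz dependence of $X$ on its starting point. Let the mesh tend to zero. ∎

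We record two elementary facts on a torus. First, let $f_0,f_\tau$ be smooth positive probability densities and $f_t$ their linear interpolation. Then $f_t$ solves the Fokker–Planck equation with the smooth drift
$$
B=\frac{D\nabla f_t+\nabla\varphi}{f_t},\qquad\Delta\varphi=\frac{f_0-f_\tau}{\tau}. \tag{2.2}
$$
Second, for $s>0$,
$$
\|P_s\nu-P_s\tilde\nu\|_{L^2}\le C_s\,\mathcal W(\nu,\tilde\nu). \tag{2.3}
$$
We also use the polynomials $\phi_n(w)=1-(1-w^2)^n$. They vanish at $w=0$ and converge boundedly to $1$ elsewhere on $[-1,1]$.

*Proof of Theorem 1.1.* Choose $s<T/2$ and a smooth positive symmetric density $\tilde z$ with $\|P_s\tilde z-z^N\|_{L^2}\le\varepsilon/2$. We switch the controls off on $[0,s]$ and $[T-s,T]$. By (2.3), it suffices to bring $q^N(T-s)$ arbitrarily close to $\tilde z$ in $\mathcal W$.

(b) The drift $B$ from (2.2) joins $q^N(s)$ to $\tilde z$ and is equivariant under permutations. Hence $B_i(t,x)$ is a continuous function of $(t,\mu_x,x_i)$, the same for all $i$. By the Tietze and Stone–Weierstrass theorems, $B$ is a uniform limit of fields $F_t^N$ with $F_t\in\mathcal A$ piecewise constant. Since $B$ is Lipschitz, the corresponding diffusions converge. Proposition 2.1 and Lemma 2.2 finish the proof.

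(a) Let $v_t+a_2(t)w$ be a drift obtained in (b), and let $X$ be its diffusion. Replace this drift by $v_t\phi_n(w)+a_2(t)w$, which lies in $\mathcal L(\mathcal G_a)$. By Lemma A.1, the squared total variation between the terminal laws is at most
$$
C\sum_{i=1}^N\int_s^{T-s}\mathbb E\big(1-w[\mu_{X_t}](X_{i,t})^2\big)^{2n}\,dt .
$$
For $N\ge2$, the function $x\mapsto w[\mu_x](x_i)$ is analytic and not identically zero, and $X_t$ has a density. So this expression tends to zero as $n\to\infty$. Fix $n$ large and apply Lemma 2.2 with $\mathcal G_a$. ∎

## 3 Mean Field Regime for Nonzero Order Parameter

From now on $u_1=0$ and $u_2=u$. For a smooth $v$ on $[0,\tau]\times S^1$, let $S_t\mu$ be the solution of $\partial_tf=Df''-(vf)'$ with initial value $\mu$.

**Proposition 3.1.** *Let $\mathcal K\subset\mathcal P$ be compact, and assume that $Z[S_t\mu]\ne0$ on $[0,\tau]\times\mathcal K$. For each $\eta>0$ there is a gain, piecewise constant in $t$, smooth in $\theta$ and independent of $N$, such that for all large $N$*
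$$
\sup_{x:\ \mu_x\in\mathcal K}\mathbb E_x\,\mathcal W(\mu_\tau^N,S_\tau\mu_x)\le\eta .
$$

*Proof.* Let $2\kappa>0$ be the minimum of $|Z[S_t\mu]|$ on $[0,\tau]\times\mathcal K$. Let $f^n$ solve the McKean–Vlasov equation with drift $v\,\phi_n(w[f^n])$ and initial value $\mu\in\mathcal K$.

We use Lemma A.1 and the heat kernel bound $\|S_s\mu\|_\infty\le Cs^{-1/2}$. Up to the first time at which $|Z[f^n_t]|=\kappa$, they give
$$
\|f_t^n-S_t\mu\|_{L^1}^2\le C\int_0^t\!\!\int_{S^1}\big(1-w[f_s^n]^2\big)^{2n}S_s\mu\,d\theta\,ds\le C\int_{S^1}(1-\kappa^2\sin^2\theta)^{2n}\,d\theta .
$$
The right-hand side tends to zero. Once it is below $\kappa^2$, that first time is never reached. Hence $f_\tau^n\to S_\tau\mu$ uniformly on $\mathcal K$.

Fix $n$ large. By Lemma A.2, the empirical measure of the particle system with drift $v\phi_n(w)$ approaches $f^n$ as $N\to\infty$, uniformly in the initial configuration. Replace $v$ by a piecewise constant approximation in time, which causes a small error uniformly in $N$. The resulting drift lies in $\mathcal L(\mathcal G_a)$, and Lemma 2.2 applies. ∎

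## 4 Amplification of the Order Parameter

In this section $Z[q_0]=0$ and $\ell=\log N$. We begin with the exponent $\lambda$. Set
$$
\chi(\theta)=\sin\theta\,\sin(\theta+\alpha),\qquad\gamma=\frac1{2\pi}\int_{S^1}\chi^2\,d\theta=\frac{2+\cos2\alpha}8 .
$$
Since $\chi=\frac12(\cos\alpha-\cos(2\theta+\alpha))$, we have
$$
\operatorname{Re}\big(\bar Z\,A[m]Z\big)=|Z|^2\,\langle m,\chi(\cdot-\arg Z)\rangle . \tag{4.1}
$$

**Lemma 4.1.** *Let $\rho,\tilde\rho$ be smooth positive densities.*

*(a) We have $\lambda(\rho)\le\|\rho\|_{L^2}$. If $\rho\le c\tilde\rho$, then $\lambda(\rho)\le c\lambda(\tilde\rho)$.*

*(b) We have $\lambda(1/2\pi)^2=\gamma/2\pi$. In particular, $\lambda(\rho)>0$.*

*(c) For each $\eta\in(0,1)$ there are $L$ and a control $U$ as in (1.4), bounded in $C^1(S^1)$, such that $\Psi(L)=\operatorname{diag}(e^a,e^b)$ with $a>b$ and $a\ge(1-\eta)\lambda(\rho)L$.*

*Proof.* (a) We have $|A[U\rho]|\le\|U\|_{L^2}\|\rho\|_{L^2}$. Also $U\rho=c\tilde U\tilde\rho$ with $|\tilde U|\le|U|$, and the factor $c$ is absorbed by rescaling time.

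(b) The upper bound follows from (4.1) and the Cauchy–Schwarz inequality. Conversely, take $U_s=\chi(\cdot-\psi(s))$ with $\psi(s)=-\frac s8\sin2\alpha$. Then
$$
A[U_s/2\pi]Z=\tfrac14e^{-i\alpha}\cos\alpha\,Z+\tfrac18e^{2i\psi}\bar Z,
$$
and $Z=e^{\gamma s+i\psi(s)}$ solves $\dot Z=A[U_s/2\pi]Z$. Since $\|U_s\|_{L^2}^2=2\pi\gamma$, the bound is attained. Positivity for general $\rho$ follows from (a).

(c) The matrix $A[U\rho]$ depends only on the orthogonal projection of $U$ onto $\rho\cdot\operatorname{span}\{1,\cos2\theta,\sin2\theta\}$. We restrict $U$ to this space. The moments $\langle U\rho,1\rangle$ and $\langle U\rho,e^{2i\theta}\rangle$ can then be prescribed freely, so the matrices $A[U\rho]$ include all traceless symmetric ones.

By Lemma A.3 there is $L_0$ such that every rotation $R$, and every matrix $\operatorname{diag}(e,e^{-1})R$, is of the form $\Psi(L_0)$. For large $L_1$, choose a control with $\log|\Psi(L_1)|\ge\lambda(\rho)L_1-1$. Write $\Psi(L_1)=R_1\operatorname{diag}(\sigma_1,\sigma_2)R_2$, with rotations $R_1,R_2$ and $\sigma_1\ge\sigma_2>0$. Precede this control by one producing $R_2^{-1}$, and follow it by one producing $\operatorname{diag}(e,e^{-1})R_1^{-1}$. Then $a>b$, $a\ge\lambda(\rho)L_1$ and $L=L_1+2L_0$. ∎

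It follows that $t\mapsto\lambda(\rho_t)$ is positive, bounded and continuous on $(0,T]$. Thus $0<\Lambda<\infty$.

Write $Z_t=Z[\mu_t^N]$. Itô's formula gives
$$
dZ_t=(A[u_t\mu_t^N]-D)Z_t\,dt+dM_t,
$$
where $M$ is a complex martingale with $\mathbb E|M_t-M_s|^2=2D(t-s)/N$. Let $\Psi(t,s)$ be the deterministic propagator of $A[u_t\rho_t]-D$. For a starting time $t_0$, normalize $M_{t_0}=0$. Variation of constants for $Z-M$ yields
$$
\begin{aligned}
Z_t={}&\Psi(t,t_0)Z_{t_0}+\int_{t_0}^t\Psi(t,s)\,A[u_s(\mu_s^N-\rho_s)]Z_s\,ds\\
&+M_t+\int_{t_0}^t\Psi(t,s)\,(A[u_s\rho_s]-D)M_s\,ds .
\end{aligned}\tag{4.2}
$$
Both estimates below assume a bound
$$
|\Psi(t,s)|\le C_0\,e^{g(t)-g(s)},\qquad t_0\le s\le t, \tag{4.3}
$$
where $g=g_N$ is nondecreasing, $g(t_0)=0$, and $C_0$ is independent of $N$. The free particles $\theta_i^0=\theta_i(0)+\sqrt{2D}\,W_i$ are independent with law $\rho_t$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to boundedness and convergence in probability as $N\to\infty$.

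**Proposition 4.2.** *Let $u=u^N$ satisfy $\|u\|=O(\ell)$. Assume (4.3) with $t_0=0$ and $g(T)\le(\frac12-\kappa)\ell$ for some fixed $\kappa>0$. Then $q^{N;1}(T)\to\rho_T$ weakly as measures. The same holds along subsequences.*

*Proof.* Let $r=N^{-\kappa/2}$ and $\sigma=\inf\{t:|Z_t|\ge r\}$. Let $\tilde\theta_i$ be the particles whose drift is switched off at time $\sigma$. Their drifts satisfy $|b_i|\le r|u(t,\tilde\theta_i)|$. Denote their empirical measure by $\tilde\mu$, and their first two marginals by $f$ and $f_2$.

*Step 1: the stopped particles are almost free.* The density $f$ solves $\partial_tf=Df''-(\bar bf)'$, where $\bar b=\mathbb E[b_1\mid\tilde\theta_1]$ is bounded and $|\bar b|\le r|u|$. In particular $\|f\|<\infty$. Let $H$ be the mean-zero primitive of $f-\rho$. Then $H(0)=0$ and $|H|\le1$. Testing the equation for $H$ with $H$ gives
$$
D\|f-\rho\|^2\le r\|u\|\,\|f\|\le Cr\ell\,(1+\|f-\rho\|).
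$$
Consequently,
$$
\|f-\rho\|^2\le Cr\ell,\qquad\mathbb E\int_0^T|b_1|\,dt\le r\|u\|\,\|f\|\le Cr\ell . \tag{4.4}
$$
Duhamel's formula gives $\|f_2(t)-\rho_t^{\otimes2}\|_{L^1}\le C\int_0^t(t-s)^{-1/2}\,\mathbb E|b_1(s)|\,ds$. Hence
$$
\int_0^T\|f_2(t)-\rho_t^{\otimes2}\|_{L^1}\,dt\le Cr\ell . \tag{4.5}
$$

*Step 2: a law of large numbers for the gain.* We claim that for deterministic $h$ with $|h|\le|u|$,
$$
\mathbb E\int_0^T|\langle\tilde\mu_t-\rho_t,h_t\rangle|\,dt\longrightarrow0 . \tag{4.6}
$$
We split $h$ according to whether $|u|\le\ell^4$. For the bounded part, the second moment at time $t$ is at most $4\ell^8(N^{-1}+\|f_2(t)-\rho_t^{\otimes2}\|_{L^1})$. By (4.5), this part contributes at most $C\ell^4(N^{-1}+r\ell)^{1/2}\to0$.

For the other part, note that $\rho\in L^4((0,T)\times S^1)$, since $\|\rho_t\|_{L^2}\le C$ and $\|\rho_t\|_\infty\le Ct^{-1/4}$. Its contribution is at most
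$$
\iint_{\{|u|>\ell^4\}}|u|\,(f+\rho)\le2\ell^{-2}\|u\|^{3/2}\|\rho\|_{L^4}+\|u\|\,\|f-\rho\|\longrightarrow0 .
$$

*Step 3: the stopping time is not reached.* Taking $h=u$ and $h=ue^{2i\theta}$ in (4.6), we get
$$
\int_0^{\sigma\wedge T}|A[u_s(\mu_s^N-\rho_s)]|\,ds=o_{\mathbb P}(1).
$$
Moreover, $|Z_0|+\sup_t|M_t|=O_{\mathbb P}(N^{-1/2})$ and $\int_0^T|A[u_s\rho_s]|\,ds=O(\ell)$. Grönwall's inequality for $e^{-g(t)}|Z_t|$ in (4.2) now gives
$$
\sup_{t\le\sigma\wedge T}|Z_t|\le e^{g(T)}\,O_{\mathbb P}(\ell N^{-1/2})=o_{\mathbb P}(r).
$$
Thus $\theta_1(T)=\tilde\theta_1(T)$ with probability tending to one. By (4.4), $\mathbb E|\tilde\theta_1(T)-\theta_1^0(T)|\to0$. ∎

Conversely, amplification by a small multiple of $\sqrt N$ is enough to reach any target.

**Proposition 4.3.** *Let $0<t_0<t_*<T$. Suppose that for each $\delta\in(0,1)$ and all $N\ge N(\delta)$ we have a gain $u^{N,\delta}$ on $[0,t_*]$ that vanishes before $t_0$ and satisfies (4.3) and*
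$$
\|u_t\|_{C^1}\le C\ell,\qquad\dot g\ge c\ell,\qquad c\delta\le N^{-1/2}e^{g(t_*)}\le C\delta, \tag{4.7}
$$
*with $c,C,C_0>0$ independent of $N$ and $\delta$. Suppose also that $e^{-g(t_*)}\Psi(t_*,t_0)\to\operatorname{diag}(1,0)$ as $N\to\infty$. Then there are $\delta$ and a gain on $[t_*,T]$, both independent of $N$, such that the combined gain is successful for all large $N$.*

*Proof.* *Step 1: states from which the target can be reached.* Choose $s<T-t_*$ and a smooth positive density $\tilde z$ with
$$
\|P_s\tilde z-z\|_{L^2}\le\varepsilon/2,\qquad\zeta:=Z[\tilde z]\notin\mathbb R .
$$
Put $\tau=T-s-t_*$, and let $v$ be the drift (2.2) joining $\rho_{t_*}$ to $\tilde z$ in time $\tau$. The dual evolution satisfies $\|S_t^*e^{i\theta}-e^{i\theta}\|_{C^1}\le Ct$. Since $Z[\rho_{t_*}]=0$, it follows that
$$
Z[S_t\mu]=Z[\mu]+t\zeta/\tau+O\big(t\,\mathcal W(\mu,\rho_{t_*})\big).
$$
Let $\mathcal C$ be a closed double cone of positive aperture around the real axis, with $\zeta\notin\mathcal C$. Then $|Y+t\zeta/\tau|\ge c'(|Y|+t)$ for $Y\in\mathcal C$ and $t\ge0$. Therefore, for all small $\eta>0$ and every $\kappa>0$, Proposition 3.1 applies to
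$$
\mathcal K=\{\mu:\ \mathcal W(\mu,\rho_{t_*})\le\eta,\ Z[\mu]\in\mathcal C,\ |Z[\mu]|\ge\kappa\}.
$$
On this set $\mathcal W(S_\tau\mu,\tilde z)\le C\eta$, with $C$ independent of $\eta$ and $\kappa$.

*Step 2: the particles enter $\mathcal K$.* Let $y_t=\sqrt Ne^{-g(t)}Z_t$. By the central limit theorem, $y_{t_0}$ converges in law to a nondegenerate Gaussian. Choose $R$ such that the event
$$
\Omega=\{|y_{t_0}|\le R,\ |\operatorname{Re}y_{t_0}|\ge1/R\}
$$
has probability at least $1-\eta$ for large $N$. We work on $\Omega$, up to the first time at which $|y_t|=2C_0R$. By (4.7), $|Z_t|\le CR\delta e^{-c\ell(t_*-t)}$. Therefore
$$
|\theta_i(t)-\theta_i^0(t)|\le C\ell\int_{t_0}^t|Z_{t'}|\,dt'\le CR\delta\,e^{-c\ell(t_*-t)} . \tag{4.8}
$$
The empirical measure $\mu^0$ of the free particles satisfies $\mathbb E|A[u_t(\mu^0_t-\rho_t)]|\le C\ell N^{-1/2}$. With (4.8) and the $C^1$ bound on $u$, this gives
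$$
\int_{t_0}^t|A[u_{t'}(\mu_{t'}^N-\rho_{t'})]|\,dt'\le CR\delta+o_{\mathbb P}(1).
$$
After multiplication by $\sqrt Ne^{-g(t)}$, the second line of (4.2) is bounded by
$$
C\sqrt N\sup_{t_0\le t\le t_*}e^{-c\ell(t-t_0)/2}|M_t|.
$$
This has expectation $O(\ell^{-1/2})$, by Doob's inequality on the intervals $[t_0,t_0+k/\ell]$, $k\ge1$. We conclude that, uniformly in $t$,
$$
\big|y_t-e^{-g(t)}\Psi(t,t_0)y_{t_0}\big|\le CR^2\delta+o_{\mathbb P}(1).
$$
Choose $\delta$ small in terms of $R$, $\eta$ and $\mathcal C$. Outside an event of vanishing probability, the level $2C_0R$ is then not reached, and $y_{t_*}$ is so close to $\operatorname{Re}y_{t_0}$ that $y_{t_*}\in\mathcal C$ and $|y_{t_*}|\ge1/(2R)$. By (4.8), also $\mathcal W(\mu^N_{t_*},\rho_{t_*})\le\eta$. With $\kappa=c\delta/(2R)$, we obtain $\mathbb P(\mu_{t_*}^N\in\mathcal K)\ge1-2\eta$ for large $N$.

*Step 3: conclusion.* Use the gain of Proposition 3.1 on $[t_*,T-s]$, and the zero gain afterwards. By the Markov property,
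$$
\mathcal W(q^{N;1}(T-s),\tilde z)\le\mathbb E\,\mathcal W(\mu_{T-s}^N,\tilde z)\le C\eta .
$$
For $\eta$ small enough, (2.3) proves the claim. ∎

## 5 Proof of the Main Result

*Proof of Theorem 1.2.* (i) Choose $s<T/2$ and a smooth positive density $\tilde z$ with $\|P_s\tilde z-z\|_{L^2}\le\varepsilon/2$ and $Z[\tilde z]\notin\mathbb R\,Z[q_0]$. Since $Z[\rho_s]=e^{-Ds}Z[q_0]$, the order parameter does not vanish on the segment from $\rho_s$ to $\tilde z$.

Use the zero gain on $[0,s]$ and $[T-s,T]$. In between, apply Proposition 3.1 to the drift (2.2) and a small closed ball $\mathcal K$ around $\rho_s$. We have $\mathbb P(\mu_s^N\in\mathcal K)\to1$, so by (2.3) the gain is successful for large $N$. For this fixed gain, $q^{N;1}(T)\to q(T)$ weakly [16]. Lower semicontinuity of the $L^2$ norm gives the assertion for (1.3).

(ii) *Upper bound.* Fix $\eta\in(0,1)$ and $0<t_0<t_*<T$. Take a partition $t_0<t_1<\dots<t_m=t_*$ so fine that
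$$
(1+\eta)^{-1}\le\rho_t/\rho_{t_j}\le1+\eta\qquad\text{for }t\in[t_{j-1},t_j]. \tag{5.1}
$$
Put $\tau_j=t_j-t_{j-1}$, $\lambda_j=\lambda(\rho_{t_j})$ and $\Sigma=\sum_j\lambda_j^2\tau_j$. Let $U^j,L_j,a_j,b_j$ be given by Lemma 4.1(c) for $\rho_{t_j}$, and extend $U^j$ periodically. On $[t_{j-1},t_j]$ define
$$
u_t=\frac{n_jL_j}{\tau_j}\,\frac{\rho_{t_j}}{\rho_t}\,U^j\Big(\frac{n_jL_j}{\tau_j}(t-t_{j-1})\Big),\qquad n_j=\Big\lfloor\frac{\lambda_j^2\tau_j}{a_j\Sigma}\log(\delta\sqrt N)\Big\rfloor .
$$
Then $\Psi(t_j,t_{j-1})=e^{-D\tau_j}\operatorname{diag}(e^{n_ja_j},e^{n_jb_j})$. Let $g$ be piecewise linear with increments $n_ja_j-D\tau_j$, so that $g(t_*)=\log(\delta\sqrt N)+O(1)$.

Every interval $[s,t]$ consists of complete periods and at most two incomplete ones, which gives (4.3). The bounds (4.7) hold for $N\ge N(\delta)$, and $a_j>b_j$ gives the required limit of the propagator. The continuation in Proposition 4.3 has energy independent of $N$. Hence
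$$
\mathcal E_N\le(1+\eta)^2\sum_j\frac{n_j^2L_j^2}{\tau_j}+O(1)\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{\ell^2}{4\Sigma}+O(1).
$$
Let $N\to\infty$, refine the partition, and then let $\eta\to0$, $t_0\to0$ and $t_*\to T$. This gives $\limsup\mathcal E_N/\ell^2\le1/(4\Lambda)$.

*Lower bound.* Suppose that, along a subsequence, successful gains satisfy $\|u\|^2\le c\ell^2$ with $c<1/(4\Lambda)$. Fix $\eta\in(0,1)$, and partition $[\eta^2,T]$ so that (5.1) holds.

On $[t_{j-1},t_j]$ we have $u_t\rho_t=\tilde u_t\rho_{t_j}$ with $|\tilde u|\le(1+\eta)|u|$. Reparametrize time by $\int\|\tilde u_t\|_{L^2}\,dt$. For $[s,t]\subset[t_{j-1},t_j]$, definition (1.4) gives
$$
|\Psi(t,s)|\le C_\eta\exp\Big((1+\eta)\big(\lambda(\rho_{t_j})+\eta\big)\int_s^t\|u_{t'}\|_{L^2}\,dt'\Big).
$$
By Lemma 4.1(a), the bound (4.3) therefore holds from time $0$, with
$$
\dot g=\big(\lambda(\rho_t)+C\eta+\|q_0\|_{L^2}\mathbf 1_{\{t<\eta^2\}}\big)\|u_t\|_{L^2}
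$$
and $C$ independent of $\eta$. The Cauchy–Schwarz inequality gives $g(T)\le(\sqrt\Lambda+C\eta)\sqrt c\,\ell$. For small $\eta$, this is at most $(\frac12-\kappa)\ell$ with $\kappa>0$. Proposition 4.2 and lower semicontinuity now yield $\|\rho_T-z\|_{L^2}\le\varepsilon$, a contradiction.

(iii) By Lemma 4.1(b), $\Lambda=\gamma T/2\pi$, which gives the stated limit. Put $K=\ell/(2\gamma T)$. Then $\mathcal E_N\sim E_*:=2\pi\gamma K^2T=\pi K\ell$. Define
$$
\Gamma_t=\max_\psi\frac1{2\pi}\int_{S^1}u^N(t,\theta)\,\chi(\theta-\psi)\,d\theta .
$$
Let $\psi_N(t)$ be a measurable maximizer, and let $I=\{t:\Gamma_t>0\}$. By (4.1), the bound (4.3) holds with $\dot g=\Gamma^+$. Since the gains are successful, Proposition 4.2 forces $\int_I\Gamma_t\,dt\ge(\frac12-o(1))\ell$. Therefore
$$
\big\|u^N-K\mathbf 1_I\,\chi(\cdot-\psi_N)\big\|^2=\|u^N\|^2-4\pi K\int_I\Gamma_t\,dt+2\pi\gamma K^2|I|\le E_*\Big(\frac{|I|}T-1+o(1)\Big).
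$$
It follows that $|I|\to T$ and that the left-hand side is $o(\ell^2)$. This is the last assertion. ∎

**Remark 5.1.** Consider the terminal-cost version of the functional in [8], with $u_1=0$, $Z[q_0]=0$ and weights $\alpha_t,\beta>0$:
$$
\mathcal J_N(u)=\frac{\alpha_t}2\|q^{N;1}(T)-z\|_{L^2}^2+\frac{\beta}{2(\log N)^2}\|u\|^2 .
$$
Theorem 1.2(ii), applied for every admissible $\varepsilon$, gives
$$
\inf\mathcal J_N\longrightarrow\min\Big\{\frac{\alpha_t}2\|\rho_T-z\|_{L^2}^2,\ \frac\beta{8\Lambda}\Big\}.
$$
The mean-field value is the first entry, whatever the weight on the control.

## A Appendix

**Lemma A.1** (Girsanov's theorem and Pinsker's inequality). *Let $X,Y$ be diffusions with noise $\sqrt{2D}\,dW$, the same initial law, and bounded Borel drifts $b,\tilde b$. Then*
$$
\|\operatorname{Law}X_t-\operatorname{Law}Y_t\|_{L^1}^2\le\frac1{2D}\,\mathbb E\int_0^t|b-\tilde b|^2(s,X_s)\,ds .
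$$

**Lemma A.2** (Sznitman's coupling [16]). *Let $F_t(\mu,\theta)$ be bounded and Lipschitz on $\mathcal P\times S^1$, uniformly in $t\le\tau$. Let $\mu_t^N$ be the empirical measure of the particle system with drift $F_t^N$ started at $x$, and let $f_t$ be the McKean–Vlasov solution started at $\mu_x$. Then $\mathbb E\,\mathcal W(\mu_\tau^N,f_\tau)\le CN^{-1/2}$, uniformly in $x$.*

For deterministic initial points, one couples with independent diffusions with drift $F_t(f_t,\cdot)$ started at the $x_i$. Their average law is $f_t$, and their empirical distribution function has variance at most $1/N$ at each point. Grönwall's inequality gives the estimate.

**Lemma A.3** (Chow–Rashevskii theorem [2]). *For every compact $\mathcal S\subset SL_2(\mathbb R)$ there is $L_0$ such that each element of $\mathcal S$ equals $\Psi(L_0)$ for a solution of $\dot\Psi=B_s\Psi$, $\Psi(0)=I$, with $B_s$ symmetric, traceless and of norm at most one.*

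Indeed, traceless symmetric matrices generate $\mathfrak{sl}_2(\mathbb R)$, so the associated sub-Riemannian distance is finite and continuous.
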